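\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\title{\LARGE \bf A Short Proof of Practical Nash Equilibrium Seeking for Strongly Monotone Mixed-Order Games by a Max-Type Lyapunov Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Ding and Yin designed a neural-network based Nash equilibrium seeking strategy for games with both first- and second-order players, and proved that large gains bring the actions arbitrarily close to the equilibrium. This paper gives a short proof of their theorem for the same strategy. As in their work, the pseudo-gradient is strongly monotone and globally Lipschitz, the graph is undirected and connected, the unknown dynamics are globally Lipschitz, and the disturbances are bounded. One substitution puts both types of players in a common form. The largest of three weighted error norms then decays exponentially until it reaches a level inversely proportional to the smaller of two feedback gains. The only property of the neural network that is used is the boundedness of its output. Hence no approximation hypothesis is needed, and the gains do not depend on the initial state.
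\end{abstract}

\section{Introduction}

Distributed Nash equilibrium seeking asks self-interested players to reach an equilibrium while communicating only with their neighbors. For first-order players, gradient play was combined with leader-following consensus in \cite{YeHu}. Multi-integrator players were treated in \cite{RP,BG}. Disturbances and model uncertainty have been handled by internal models \cite{RP}, extended state observers \cite{YeESO} and adaptive control \cite{TangYi,Huang}.

The authors in \cite{YDY} studied games in which first- and second-order players coexist and are affected by unknown dynamics and disturbances. Their strategy contains a radial basis function neural network (RBFNN), and their main result \cite[Theorem 1]{YDY} is that suitable gains steer the actions into any prescribed neighborhood of the equilibrium. We know of no other proof of this result than theirs, which has two stages. A Lyapunov function with four terms confines the trajectory to a compact set, on which the network can approximate the unknown dynamics. A second function with five terms, one of them for the weight errors, then gives convergence. Both stages differentiate the gradients along the trajectory and balance many cross terms. This paper replaces the two stages by a single estimate, and its contributions are as follows.
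\begin{enumerate}
\item Theorem 1 of \cite{YDY} is proved in full from one substitution and three one-line derivative bounds. The proof needs no approximation theorem, weight error, inequality for $\tanh$ beyond $|\tanh|\le1$, Hessian, Lyapunov equation or Young's inequality. Boundedness requires no separate argument.
\item Under the monotonicity, Lipschitz, connectivity and bounded-disturbance conditions of \cite{YDY}, the same estimate gives more. It is global, it allows any positive gradient and adaptation gains, and it bounds the ultimate error explicitly. The results of \cite{YDY} on the velocities and on the disturbance-free case follow from it as well.
\end{enumerate}

The ingredients have known origins. The compensator is already treated as a bounded signal in \cite[Lemma 4]{YDY}, although only to obtain boundedness. Our substitution is the predicted action used for controller design in \cite{RP} (see also \cite{BG}); here it appears only in the analysis. Taking the maximum of rescaled Lyapunov functions is a standard device of small-gain theory \cite{JMW,DRW}, and small-gain arguments were applied to aggregative games in \cite{Liang}. Closest in technique is \cite{Wen}, which couples differential inequalities for the norms of a decision error and a tracking error. It concerns a different controller, for players of a common order who know their models and observe all actions. None of these results is invoked below.

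Section \ref{pre} fixes the notation and Section \ref{prob} describes the game. Section \ref{main} recalls the strategy and gives the proof. Section \ref{ex} tests the error bound on an example, and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $[p_i]$ for the column obtained by stacking $p_1,\dots,p_N$.

\textbf{Algebraic graph theory:} Let $\mathcal G$ be an undirected graph on $\mathbb N=\{1,\dots,N\}$, $N\geq2$, with Laplacian $\mathcal L$. We put $a_{ij}=1$ if $i$ and $j$ are distinct and adjacent, and $a_{ij}=0$ otherwise. Define
\begin{equation*}
M=\mathcal L\otimes \mathbf I_N+\mathrm{diag}\{a_{11},a_{12},\dots,a_{1N},a_{21},\dots,a_{NN}\}.
\end{equation*}
If $\mathcal G$ is connected, this symmetric matrix is positive definite, as is well known \cite{YeHu}. Indeed,
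\begin{equation*}
\xi^TM\xi=\tfrac12\sum_{i,k,j}a_{ik}(\xi_{ij}-\xi_{kj})^2+\sum_{i,j}a_{ij}\xi_{ij}^2 .
\end{equation*}
If the first sum vanishes, $\xi_{ij}$ does not depend on $i$. If the second vanishes too, then $\xi=0$, since every $j$ has a neighbor. We write $\lambda>0$ for the least eigenvalue of $M$.

\textbf{Radial basis function neural networks:} The network of player $i$ has output $\hat W_i^TS_i(\cdot)$, where $\hat W_i\in\mathbb R^{q_i}$ and each of the $q_i$ entries of $S_i$ is a Gaussian $\exp(-\|\cdot-\mu\|^2/\omega^2)$ with its own center $\mu$ and width $\omega$. In particular, $\|S_i\|\le\sqrt{q_i}$.

\section{Problem Description}\label{prob}

The players are split into $\mathbb N_f=\{1,\dots,n\}$ and $\mathbb N_s=\{n+1,\dots,N\}$. Their scalar actions obey
\begin{align}
\dot x_i&=u_i+g_i(\mathbf x)+d_i(t), && i\in\mathbb N_f,\label{first}\\
\dot x_i=v_i,\quad \dot v_i&=u_i+g_i(\mathbf x)+d_i(t), && i\in\mathbb N_s,\label{second}
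\end{align}
where $\mathbf x=[x_i]$, $u_i$ is the control, $g_i$ is unknown and $d_i$ is a measurable disturbance. Player $i$ has a cost $f_i(\mathbf x)$. A Nash equilibrium is a profile $\mathbf x^*$ at which no player can lower its cost by changing only its own action. Let $\nabla_if_i=\partial f_i/\partial x_i$ and $\mathcal P(\mathbf x)=[\nabla_if_i(\mathbf x)]$.

\begin{Assumption}\label{A1}
Each $\nabla_if_i$ exists and is $\bar l_i$-Lipschitz on $\mathbb R^N$.
\end{Assumption}

\begin{Assumption}\label{A2}
The communication graph $\mathcal G$ is undirected and connected.
\end{Assumption}

\begin{Assumption}\label{A3}
There is $m>0$ such that $(\mathbf x-\mathbf z)^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf z))\ge m\|\mathbf x-\mathbf z\|^2$ for all $\mathbf x,\mathbf z\in\mathbb R^N$.
\end{Assumption}

\begin{Assumption}\label{A4}
Each $g_i$ is $\eta_i$-Lipschitz on $\mathbb R^N$, and each $d_i$ is bounded.
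\end{Assumption}

Put $\ell=\|[\bar l_i]\|$ and $\eta=\|[\eta_i]\|$. Then $\mathcal P$ is $\ell$-Lipschitz and $m\le\ell$. The map $\mathbf x\mapsto\mathbf x-m\ell^{-2}\mathcal P(\mathbf x)$ is a contraction, so $\mathcal P$ has exactly one zero. As $f_i$ is convex in $x_i$ by Assumption \ref{A3}, this zero is the unique Nash equilibrium $\mathbf x^*$.

\begin{Remark}
These are Assumptions 1--3 and 5 of \cite{YDY}, without the requirement $f_i\in\mathcal C^2$. Assumption 4 of \cite{YDY} bounds second derivatives. It follows from Assumption 1 there and plays no role here.
\end{Remark}

\section{Main Results}\label{main}

We first recall the strategy and the theorem of \cite{YDY}, and then give the new proof.

\subsection{Method Establishment}

Player $i$ keeps an estimate $\mathbf y_i=[y_{i1},\dots,y_{iN}]^T$ of the action profile and applies
\begin{align}
u_i&=-k_1(x_i-z_i)-\nu_i, && i\in\mathbb N_f,\label{u1}\\
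\dot z_i&=-k_2\nabla_if_i(\mathbf y_i), && i\in\mathbb N_f,\label{z1}\\
u_i&=-k_4v_i-k_2k_4\nabla_if_i(\mathbf y_i)-\nu_i, && i\in\mathbb N_s.\label{u2}
\end{align}
Let $\bar x_j=z_j$ for $j\in\mathbb N_f$ and $\bar x_j=x_j$ for $j\in\mathbb N_s$. The estimates follow $\dot y_{ij}=-k_3(\sum_ka_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-\bar x_j))$. With $\mathbf y=[\mathbf y_i]$ and $\bar{\mathbf x}=[\bar x_i]$, this reads
\begin{equation}\label{y}
\dot{\mathbf y}=-k_3M(\mathbf y-\mathbf 1_N\otimes\bar{\mathbf x}).
\end{equation}
The compensator is
\begin{equation}\label{nu}
\nu_i=\hat W_i^TS_i+\delta\tanh(\mathcal K\delta\psi_i/\epsilon),
\end{equation}
where $S_i=S_i(\mathbf y_i)$, $\psi_i=x_i-z_i$ for $i\in\mathbb N_f$, and $\psi_i=v_i+k_2\nabla_if_i(\mathbf y_i)$ for $i\in\mathbb N_s$. The weights start with $\|\hat W_i(0)\|^2\le W_{\max}$ and follow
\begin{equation}\label{W}
\dot{\hat W}_i=\beta\psi_iS_i-\beta\psi_i\frac{\hat W_i^TS_i}{\|\hat W_i\|^2}\hat W_i ,
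\end{equation}
in which the last term is present only when $\|\hat W_i\|^2\ge W_{\max}$ and $\psi_i\hat W_i^TS_i\ge0$. (In \cite{YDY} the law is given only for $\|\hat W_i\|^2\le W_{\max}$. We show below that this ball is never left.) The constants $k_1,\dots,k_4,\beta,\delta,\epsilon,\mathcal K,W_{\max}$ are positive.

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. They exist locally and can be continued while they stay bounded. This routine fact is implicit in \cite{YDY} and is checked in the Appendix.

Let $\mathbf x_f,\mathbf z_f$ collect $x_i,z_i$ for $i\in\mathbb N_f$, let $\mathbf v_s$ collect the velocities, and let $\mathbf E$ be the column that stacks
\begin{equation*}
\bar{\mathbf x}-\mathbf x^*,\quad \mathbf v_s,\quad \mathbf y-\mathbf 1_N\otimes\bar{\mathbf x},\quad \mathbf x_f-\mathbf z_f .
\end{equation*}
Theorem 1 of \cite{YDY} supposes, besides the standing assumptions, that $g_i(\mathbf y_i)=W_i^{*T}S_i(\mathbf y_i)+\varepsilon_i$ along the trajectory, with $\|W_i^*\|^2\le W_{\max}$ and $|\varepsilon_i|+|d_i(t)|\le\delta$. Its conclusion is the following property.

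\smallskip
\noindent\textbf{(P)} \emph{Given $\Lambda,\Xi>0$, one can choose thresholds $\beta^*,k_2^*$, then $k_1^*(k_2),k_3^*(k_2)$, and then $k_4^*(k_2,k_3)$, with the following effect. If $\beta,k_1,\dots,k_4$ exceed their thresholds and $\|\mathbf E(0)\|+\sum_i\|\hat W_i(0)-W_i^*\|^2\le\Lambda$, then there is $T\geq0$ such that $\|\mathbf x(t)-\mathbf x^*\|\le\Xi$ for all $t>T$.}
\smallskip

The unknown terms and the compensator enter our analysis only through the residual $\mathbf r=[r_i]$, where
\begin{equation*}
r_i=g_i(\mathbf x)+d_i(t)-\nu_i .
\end{equation*}

\begin{Lemma}\label{L}
Under Assumption \ref{A4}, every solution satisfies
\begin{equation}\label{r}
\|\mathbf r\|\le R+\eta\|\mathbf x-\mathbf x^*\|,
\end{equation}
where $R=\big\|\big[\,|g_i(\mathbf x^*)|+\sup_t|d_i(t)|+\sqrt{q_iW_{\max}}+\delta\,\big]\big\|$.
\end{Lemma}

\begin{Proof}
Whenever $\|\hat W_i\|^2\ge W_{\max}$, \eqref{W} gives $\hat W_i^T\dot{\hat W}_i=\beta\min\{\psi_i\hat W_i^TS_i,0\}\le0$. So $\|\hat W_i\|^2$ never exceeds $W_{\max}$, and $|\nu_i|\le\sqrt{q_iW_{\max}}+\delta$. Now apply the triangle inequality.
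\end{Proof}

\subsection{Convergence Analysis}

\begin{Theorem}\label{T}
Let Assumptions \ref{A1}--\ref{A4} hold and fix any $k_2>0$. There are $k^*,c>0$, depending only on $k_2,m,\ell,\eta$ and $\mathcal G$, such that for $k_1,k_3,k_4\ge k^*$ and any $\beta>0$, every solution of \eqref{first}--\eqref{W} exists and is bounded on $[0,\infty)$, and
\begin{equation}\label{bound}
\|\mathbf x(t)-\mathbf x^*\|\le\max\Big\{\frac{cR}{\kappa},\;C\|\mathbf E(0)\|e^{-\sigma t}\Big\}.
\end{equation}
Here $\kappa=\min\{k_1,k_4\}$, $\sigma=k_2m/4$, and $C$ is independent of the initial state. In particular, (P) holds.
\end{Theorem}

\begin{Proof}
\emph{Step 1: a common form.} For $i\in\mathbb N_s$ define
\begin{equation*}
z_i=x_i+v_i/k_4 .
\end{equation*}
Then \eqref{second} and \eqref{u2} become $\dot x_i=-k_4(x_i-z_i)$ and $\dot z_i=-k_2\nabla_if_i(\mathbf y_i)+r_i/k_4$. These are the equations of a first-order player, except for the position of the residual. Put $\mathbf z=[z_i]$, $\mathbf e=\mathbf y-\mathbf 1_N\otimes\mathbf z$ and $\mathbf w=\mathbf x-\mathbf z$. A superscript $f$ or $s$ will mean that the entries outside $\mathbb N_f$ or $\mathbb N_s$, respectively, are set to zero. Since $\bar{\mathbf x}=\mathbf z+\mathbf w^s$,
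\begin{align}
\dot{\mathbf z}&=-k_2[\nabla_if_i(\mathbf y_i)]+\mathbf r^s/k_4,\label{dz}\\
\dot{\mathbf e}&=-k_3M(\mathbf e-\mathbf 1_N\otimes\mathbf w^s)-\mathbf 1_N\otimes\dot{\mathbf z},\label{de}\\
\dot{\mathbf w}&=-k_1\mathbf w^f-k_4\mathbf w^s+\mathbf r^f-\dot{\mathbf z}.\label{dw}
\end{align}

\emph{Step 2: the largest error decays.} Set
\begin{gather*}
\alpha=\frac{2\ell}{m},\qquad \gamma=\frac{2\alpha\sqrt N\|M\|}{\lambda},\qquad \theta=\min\Big\{\sigma,\frac1{2\gamma}\Big\},\\
k^*=\max\big\{6\alpha\sqrt Nk_2\ell/\lambda,\;6\gamma k_2\ell,\;4\eta/\theta\big\},
\end{gather*}
and, with $\rho=2R/(\theta\kappa)$, let
\begin{equation*}
V=\max\{\rho,\;\|\mathbf z-\mathbf x^*\|,\;\alpha\|\mathbf e\|,\;\gamma\|\mathbf w\|\}.
\end{equation*}
As $\alpha,\gamma\ge1$, we have $\|\mathbf x-\mathbf x^*\|\le2V$. Hence \eqref{r} and $\kappa\ge4\eta/\theta$ give
\begin{equation}\label{rV}
\|\mathbf r\|\le\theta\kappa\rho/2+2\eta V\le\theta\kappa V.
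\end{equation}
By \eqref{dz} and Assumption \ref{A1},
\begin{equation}\label{h}
\|\dot{\mathbf z}+k_2\mathcal P(\mathbf z)\|\le k_2\ell\|\mathbf e\|+\theta V\le3\sigma V.
\end{equation}
Since $\|\mathcal P(\mathbf z)\|\le\ell V$ and $4\sigma\le k_2\ell$, it follows that
\begin{equation}\label{zV}
\|\dot{\mathbf z}\|\le2k_2\ell V.
\end{equation}

The function $V$ and its entries are locally absolutely continuous, so at almost every $t$ all of them are differentiable and \eqref{dz}--\eqref{dw} hold. An entry that attains the maximum at such a $t$ has the same derivative as $V$, because their difference has a minimum there. Suppose that $V(t)>\rho$, and use $\frac{d}{dt}\|\xi\|=\xi^T\dot\xi/\|\xi\|$ for the maximal entry.

If $V=\|\mathbf z-\mathbf x^*\|$, Assumption \ref{A3} and \eqref{h} give
\begin{equation*}
\dot V\le-k_2mV+3\sigma V=-\sigma V.
\end{equation*}
If $V=\alpha\|\mathbf e\|$, then \eqref{de}, \eqref{zV} and $\|\mathbf w^s\|\le V/\gamma$ give
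\begin{equation*}
\dot V\le-k_3\lambda V+\tfrac12k_3\lambda V+2\alpha\sqrt Nk_2\ell V.
\end{equation*}
If $V=\gamma\|\mathbf w\|$, then \eqref{dw}, \eqref{rV} and \eqref{zV} give
\begin{equation*}
\dot V\le-\kappa V+\tfrac12\kappa V+2\gamma k_2\ell V.
\end{equation*}
Because $k_3,\kappa\ge k^*$, the last two bounds are at most $-k_2\ell V$. Thus $\dot V\le-\sigma V$ at almost every time at which $V>\rho$.

\emph{Step 3: conclusion.} By Step 2, $V$ cannot rise from the level $\rho$. So $V(t)>\rho$ forces $V>\rho$ on all of $[0,t]$, and therefore
\begin{equation}\label{V}
V(t)\le\max\{\rho,\;V(0)e^{-\sigma t}\}.
\end{equation}
The triple $(\mathbf z-\mathbf x^*,\mathbf e,\mathbf w)$ is an invertible linear function of $\mathbf E$, and the weights are bounded. Hence the solution is bounded and exists for all $t\ge0$, and \eqref{V} gives \eqref{bound} with $c=4/\theta$. For (P), take $\beta^*=k_2^*=1$, $k_3^*=k^*$, $k_1^*=k_4^*=\max\{k^*,cR/\Xi\}$, and any $T\ge0$ with $C\Lambda e^{-\sigma T}\le\Xi$.
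\end{Proof}

\begin{Remark}
The hypotheses of \cite{YDY} on $W_i^*$, $\varepsilon_i$ and $\delta$ were not used. No threshold depends on $\Lambda$, $k_3^*$ does not depend on $\Xi$, and $k_4^*$ does not depend on $k_3$. Through $R$, the thresholds $k_1^*$ and $k_4^*$ do depend on $q_i$, $W_{\max}$, $\delta$ and the disturbance bounds. As in the statement of \cite[Theorem 1]{YDY}, these data are fixed before the gains. The proof does not measure how far a well-trained network can reduce the gains needed in practice.
\end{Remark}

The other convergence claims of \cite{YDY} also follow from \eqref{V}.

\begin{Corollary}
Under the conditions of Theorem \ref{T}, $\limsup_{t\to\infty}\|\mathbf v_s(t)\|\le k_2\ell cR/\kappa$.
\end{Corollary}

\begin{Proof}
The definition of $z_i$ gives $\dot v_i=-k_4(v_i-\dot z_i)$ for $i\in\mathbb N_s$. Variation of constants, \eqref{zV} and \eqref{V} yield $\limsup_{t\to\infty}\|\mathbf v_s(t)\|\le2k_2\ell\rho$.
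\end{Proof}

\begin{Corollary}\label{C2}
Let Assumptions \ref{A1}--\ref{A3} hold, and delete $g_i$, $d_i$ and $\nu_i$ from \eqref{first}--\eqref{y}. For any $k_2>0$ and $k_1,k_3,k_4\ge k^*$, the equilibrium $\mathbf E=0$ is globally exponentially stable.
\end{Corollary}

\begin{Proof}
Now $\mathbf r=0$, so the proof of Theorem \ref{T} applies with $R=\eta=\rho=0$. Then $V$ is a norm of $\mathbf E$, and \eqref{V} is the claim.
\end{Proof}

Corollary \ref{C2} contains Theorem 2 and Corollary 1 of \cite{YDY}.

\section{Analytical Verification}\label{ex}

A two-player example shows that the order $1/\kappa$ in \eqref{bound} cannot be improved under Assumptions \ref{A1}--\ref{A4} alone. Take $N=2$, $n=1$, $f_i=x_i^2/2$ and $g_i=0$, so that $\mathbf x^*=0$. Let $k_1=k_4=\kappa$, $d_2=0$ and $d_1=1+\delta+\sqrt{q_1W_{\max}}$. The variables $z_1,y_{11},y_{21}$ satisfy a closed homogeneous linear system, so they remain zero if they start at zero. Then $\dot x_1=-\kappa x_1+r_1$ with $r_1\ge1$, and hence
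\begin{equation*}
\liminf_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|\ge1/\kappa .
\end{equation*}
Here $d_1>\delta$, so the example says nothing about the best order under the additional hypotheses of \cite{YDY}.

\section{Conclusions}\label{conc}

The convergence theorem of \cite{YDY} has been derived from the boundedness of the compensator and one Lyapunov estimate. After the substitution $z_i=x_i+v_i/k_4$, every player tracks a perturbed gradient flow, and the largest weighted error decays down to a level of order $1/\min\{k_1,k_4\}$. Under Assumptions \ref{A1}--\ref{A4} and for large enough $k_1,k_3,k_4$, this holds globally and whatever the approximation quality of the network.

\section{Appendix}

\subsection{Existence and Continuation of Solutions}

We use the following theorem \cite{CJ}. Let $\Omega$ be a nonempty closed convex subset of a Euclidean space, and let $G$ be a Lipschitz vector field on $\Omega$. Let $\Pi(\xi,\cdot)$ be the projection onto the tangent cone of $\Omega$ at $\xi$. Then $\dot\xi=\Pi(\xi,G(\xi))$ has a unique absolutely continuous solution in $\Omega$ from each initial point of $\Omega$.

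On the ball $\|\hat W_i\|^2\le W_{\max}$, the right side of \eqref{W} is the projection of $\beta\psi_iS_i$ onto the tangent cone. Subtract the Lipschitz function $\int_0^td_i(\tau)\,d\tau$ from $x_i$ for $i\in\mathbb N_f$ and from $v_i$ for $i\in\mathbb N_s$, and append $t$ to the state. The closed loop then has the above form with a locally Lipschitz $G$. Multiplying $G$ by a smooth compactly supported function equal to one near the initial point gives local existence. A solution that is bounded on a finite interval has an essentially bounded derivative there. It therefore has a limit at the endpoint and can be continued.

\begin{thebibliography}{99}

\bibitem{YeHu} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 4811--4818, 2017.

\bibitem{RP} A. R. Romano and L. Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, pp. 129--139, 2020.

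\bibitem{BG} M. Bianchi and S. Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' \emph{Automatica}, vol. 129, art. 109660, 2021.

\bibitem{YeESO} M. Ye, ``Distributed robust seeking of Nash equilibrium for networked games: An extended-state observer based approach,'' arXiv:1902.00901, 2019.

\bibitem{TangYi} Y. Tang and P. Yi, ``Nash equilibrium seeking for high-order multi-agent systems with unknown dynamics,'' arXiv:2101.02883, 2021.

\bibitem{Huang} J. Huang, ``Distributed Nash equilibrium seeking for a class of uncertain nonlinear systems subject to bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 4859--4866, 2024.

\bibitem{YDY} M. Ye, L. Ding, and J. Yin, ``Distributed robust Nash equilibrium seeking for mixed-order games by a neural-network based approach,'' arXiv:2009.12744, 2020.

\bibitem{JMW} Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol. 32, pp. 1211--1215, 1996.

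\bibitem{DRW} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 48, pp. 4089--4118, 2010.

\bibitem{Liang} S. Liang, P. Yi, Y. Hong, and K. Peng, ``Distributed Nash equilibrium seeking for aggregative games via a small-gain approach,'' arXiv:1911.06458, 2019 (also listed as ``Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games'').

\bibitem{Wen} L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.

\bibitem{CJ} M.-G. Cojocaru and L. B. Jonker, ``Existence of solutions to projected differential equations in Hilbert spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 132, pp. 183--193, 2004.

\end{thebibliography}

\end{document}
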